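# Grouping the criteria of strongly monotone vector equilibrium problems: bounds for a common solution and diagonal affine counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of Zhang, Chen, Xu and Dong for the generalized mixed vector equilibrium problem (GMVE) assumes that all scalar component problems have a common solution. We ask when a common solution can be recovered by merging the criteria into $r$ disjoint groups. The data are assumed continuous, convex and strongly monotone. For the operators $x-p_i$ on $\mathbb R^n$ this is Tverberg's problem, and $T=(r-1)(n+1)+1$ criteria suffice.

We prove that $T$ criteria suffice for all problems in all dimensions if and only if $r$ is a prime power. For every other $r$ and all large $n$, the bound fails already for operators $W_i(x-p_i)$ with diagonal matrices $W_i$ arbitrarily close to the identity. In particular, the topological Tverberg conjecture has counterexamples whose coordinates are linear-fractional functions.

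If the criteria differ only in their operators, and the differences depend on $k\ge1$ variables, then $T+k-1$ criteria suffice for every $r$. When $r$ is not a prime power and $n$ is large in terms of $r$ and $k$, this is sharp to within $2r-3$, even for diagonal affine operators.

**Keywords:** generalized mixed vector equilibrium; common solution; error bound; Tverberg theorem

## 1 Introduction

Vector equilibrium problems extend the equilibrium problems of Blum and Oettli [1] and the vector variational inequalities of Giannessi [2]. Their gap functions and error bounds have been studied by Charitha and Dutta [3], Sun and Chai [4], and others. Zhang *et al.* [5] obtained an error bound for (GMVE) when the $m$ component problems share a solution. They also observed that this assumption reduces the solution set to one point.

The assumption becomes much weaker if criteria may first be merged. Split the criteria into $r$ groups and replace each group by a weighted average. The new problem has $r$ criteria, and the weights can be chosen so that these share a solution exactly when the solution sets of the $r$ groups intersect. This leads to the question studied here.

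> *How many criteria guarantee that they can be split into $r$ groups with a common solution?*

For the operators $A_i(x)=x-p_i$, the solution set of a group is the convex hull of its points. The answer is then Tverberg's number $(r-1)(n+1)+1$ [6]. In general, scalarization gives a continuous map of a simplex whose faces parametrize the solution sets of the groups; see Lee *et al.* [7] and Hamada *et al.* [8]. For prime powers $r$, the topological Tverberg theorem [9–11] therefore gives the same answer.

For other $r$, that theorem is false for continuous maps. This was shown by combining results of Özaydin [10] and Mabillard and Wagner [12] with the constraint method of Gromov [13] and of Blagojević, Frick and Ziegler [14, 15]. Avvakumov *et al.* [16] obtained counterexamples in dimension $2r+1$, and Avvakumov, Karasev and Skopenkov [17] obtained counterexamples with more vertices. In the positive direction, the preprint [18] states that $r(n+1)$ vertices always suffice; we do not use it.

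These counterexamples do not settle our question. They come from a Whitney trick, whereas the maps arising from strongly monotone problems are rigid: all their fibers are convex. For diagonal affine operators they have the form

$$
\lambda\longmapsto\left(\frac{\sum_i\lambda_iw_{is}p_{is}}{\sum_i\lambda_iw_{is}}\right)_{s=1}^n,\qquad w_{is}>0. \tag{1}
$$

If the weights $w_{is}$ do not depend on $s$, Tverberg's theorem applies to (1) for every $r$. To our knowledge, the case of coordinate-dependent weights has not been considered. We show that, after adding dimensions, every continuous counterexample can be replaced by one of the form (1), with all weights arbitrarily close to $1$. The proof uses no Whitney trick. We also prove an upper bound for every $r$, which these examples nearly attain.

In Section 2 we fix the assumptions and recall the results that we use. In Section 3 we prove the upper bound, construct the diagonal affine problems, and derive the consequences for (GMVE).

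## 2 Mathematical preliminaries

Write $[m]=\{1,\dots,m\}$ and $\Delta_m=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$. Throughout, $r\ge2$ and
$$T=T(n,r)=(r-1)(n+1)+1.$$
Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and put
$$\Theta_i(x,y)=F_i(x,y)+\langle A_i(x),y-x\rangle+g_i(y)-g_i(x),\qquad i\in[m].$$
Problem (GMVE) asks for $x\in K$ such that $\max_i\Theta_i(x,y)\ge0$ for all $y\in K$. It is a generalized vector variational inequality (GVVI) if $F=0$, and a vector variational inequality (VVI) if also $g=0$. We always make the following assumption.

**(H)** Each $F_i:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuous, convex in its second variable, and zero on the diagonal, with $F_i(x,y)+F_i(y,x)\le0$ on $K\times K$. Each $A_i:\mathbb R^n\to\mathbb R^n$ is continuous and strongly monotone on $K$ with modulus $\kappa>0$. Each $g_i:\mathbb R^n\to\mathbb R$ is convex.

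Apart from continuity, (H) follows from the assumptions of [5, Theorem 3.2], and no common solution is required. It gives

$$
\Theta_i(x,y)+\Theta_i(y,x)\le-\kappa\|x-y\|^2,\qquad x,y\in K. \tag{2}
$$

For nonempty $I\subseteq[m]$, let $S^I$ be the solution set of the problem that keeps only the criteria in $I$.

**Definition 2.1** An *$r$-grouping* consists of pairwise disjoint nonempty sets $I_1,\dots,I_r\subseteq[m]$ with $\bigcap_jS^{I_j}\ne\emptyset$.

Since $S^I$ grows with $I$, an $r$-grouping extends to a partition of $[m]$. The hypothesis of [5] is the case $r=m$.

**Definition 2.2** The criteria *differ through $k$ variables* if $F_i=F_1$, $g_i=g_1$ and $A_i(x)=A_1(x)+C_i(Px)$ for all $i$, where $P:\mathbb R^n\to\mathbb R^k$ is linear and $C_i:\mathbb R^k\to\mathbb R^n$ is continuous.

Let $N(n,r)$ be the least number such that every problem in $\mathbb R^n$ with at least that many criteria has an $r$-grouping. Define $N_k(n,r)$ in the same way for problems whose criteria differ through $k$ variables.

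**Lemma 2.1** (cf. [7]) *For each $\lambda\in\Delta_m$ there is a unique $x(\lambda)\in K$ with $\sum_i\lambda_i\Theta_i(x(\lambda),y)\ge0$ for all $y\in K$. The map $x(\cdot)$ is continuous, and*
$$S^I=\{x(\lambda):\operatorname{supp}\lambda\subseteq I\}.$$

*Proof* Uniqueness follows from (2). Fix $y_0\in K$. By (2) and the subgradient inequality for $\Theta_i(y_0,\cdot)$, there is $c$ with
$$\Theta_i(x,y_0)\le c\|x-y_0\|-\kappa\|x-y_0\|^2\qquad(x\in K,\ i\in[m]).$$
Ky Fan's inequality gives a solution on the intersection of $K$ with a ball about $y_0$ of radius greater than $c/\kappa$. This solution lies in the interior of the ball, so by convexity it solves the problem on $K$. The map $x(\cdot)$ is bounded and has a closed graph, so it is continuous. For the last assertion, separate the convex set $\{(\Theta_i(x,y))_{i\in I}:y\in K\}+\mathbb R^I_+$ from the open negative orthant. □

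Take $K=\mathbb R^n$ and $A_i(x)=x-p_i$, where the $p_i$ are the vertices of an $n$-simplex, each repeated $r-1$ times. This (VVI) has no $r$-grouping. Hence $T\le N_k(n,r)\le N(n,r)$.

Let $\mathcal K$ be a family of subsets of $[t]$ that is closed under taking subsets. Put
$$D(\mathcal K)=\{(\mu^1,\dots,\mu^r)\in(\Delta_t)^r:\text{the supports are pairwise disjoint and belong to }\mathcal K\}.$$
The symmetric group $\mathfrak S_r$ acts freely on this polyhedron. If $\mathcal K$ contains all subsets, we write $D_t$; its dimension is $t-r$ for $t\ge r$.

**Definition 2.3** A *separating map* in dimension $d$ is a continuous $\mathfrak S_r$-equivariant map $\psi=(\psi_1,\dots,\psi_r):D(\mathcal K)\to(\mathbb R^d)^r$ whose $r$ components never all coincide.

We use two known results.

**Theorem A** ([9–11]) *If $r$ is a prime power and $m\ge T$, then every continuous map $\Delta_m\to\mathbb R^n$ takes the same value at $r$ points with pairwise disjoint supports.*

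**Theorem B** *Suppose that $r$ is not a prime power. Then $D_t$ has a separating map in dimension $d$ in the following cases:*

(i) $t-r\le d(r-1)$ (Özaydin [10]);

(ii) *$d=2$ and $t$ is arbitrary* ([17, Theorem 6]).

## 3 Main results

We begin with a version of Tverberg's theorem in which the points depend on a parameter, and the parameter depends on the Tverberg point. The vanishing argument in the proof is inspired by Kalai and Meshulam [19].

**Lemma 3.1** *Let $k\ge1$ and $m\ge T+k-1$. Let $C_1,\dots,C_m:\mathbb R^k\to\mathbb R^n$ be continuous, and let $\Phi:\mathbb R^k\times\mathbb R^n\to\mathbb R^k$ be continuous and bounded. Then there are $z\in\mathbb R^k$, $w\in\mathbb R^n$ and $\lambda^1,\dots,\lambda^r\in\Delta_m$ with pairwise disjoint supports such that*
$$z=\Phi(z,w),\qquad w=\sum_i\lambda^j_iC_i(z)\quad(j\in[r]).$$

*Proof* Let $B$ be a closed ball about the origin that contains the range of $\Phi$ in its interior. Let $\mathcal Y$ be the compact set of points $(z,\lambda^1,\dots,\lambda^r)\in B\times(\Delta_m)^r$ at which the vectors $\sum_i\lambda_i^jC_i(z)$ have a common value $w$. Let $\gamma_i$ be the second largest of $\lambda_i^1,\dots,\lambda_i^r$, counted with multiplicity. The supports are pairwise disjoint exactly when all $\gamma_i$ vanish. Put $q=m+k-1$ and
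$$\Gamma=(\gamma_2-\gamma_1,\dots,\gamma_m-\gamma_1,\ z-\Phi(z,w)):\mathcal Y\to\mathbb R^q,$$
$$\Omega=\{z\in\operatorname{int}B,\ \gamma_i>0\text{ for all }i\}\subseteq\mathcal Y.$$

Suppose that the lemma fails. Then all zeros of $\Gamma$ lie in the relatively open set $\Omega$. Thus $\Gamma$ pulls the generator of $H^q(\mathbb R^q,\mathbb R^q\setminus0)$ back to a class in
$$H^q(\mathcal Y,\mathcal Y\setminus\Omega)=H^q_c(\Omega),$$
where we use Čech cohomology with coefficients in $\mathbb Z_2$.

Restrict this class to the diagonal $\lambda^1=\dots=\lambda^r$. The diagonal is a copy of $B\times\Delta_m$ that meets $\Omega$ in its relative interior, and $\gamma_i=\lambda_i$ on it. Replacing $\Phi$ by $s\Phi$, $0\le s\le1$, creates no zero on its boundary. At $s=0$ the map is an affine isomorphism with an interior zero. So the restricted class is nonzero, and $H^q_c(\Omega)\ne0$.

We now show that $H^q_c(\Omega)=0$. Divide $\Omega$ into the locally closed sets $\Omega_V$ on which the supports are exactly $V_1,\dots,V_r$. Ordering these by $|V|=\sum_j|V_j|$ gives a finite closed filtration. It therefore suffices to prove $H^q_c(\Omega_V)=0$ for each $V$.

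Each index lies in at least two supports, so $|V|\ge2m$. A fiber of the projection $\pi:\Omega_V\to\operatorname{int}B$ is cut out of an open convex set of dimension $|V|-r$ by $(r-1)n$ linear equations. Hence it is empty or an open cell of dimension at least
$$|V|-T\ge2m-T\ge q.$$
By the Leray spectral sequence with compact supports, $H_c^q(\Omega_V)$ is the group of compactly supported sections of the sheaf $R^q\pi_!\mathbb Z_2$.

The stalks of this sheaf are nonzero precisely on the set $O$ where the fiber is nonempty and has dimension $q$. At such points the equations are independent. So $O$ is open, and over $O$ the set $\Omega_V$ is locally an open subset of an affine bundle with nonempty convex fibers. The sheaf is therefore the constant sheaf on $O$, extended by zero. The support of a compactly supported section is then both compact and open in $\mathbb R^k$, so it is empty. This is the required contradiction. □

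**Theorem 3.1** *Assume (H). For all $r\ge2$, $n\ge1$ and $k\ge1$,*
$$N_k(n,r)\le T+k-1,\qquad N(n,r)\le r(n+1)-1.$$

*Proof* Choose a compact convex set $K_0\subseteq K$ containing $x(\Delta_m)$. By (2), $x(\lambda)$ is also the only solution of the scalarized problem on $K_0$.

Suppose first that the criteria differ through $k$ variables. For $w\in\mathbb R^n$, let $\Xi(w)\in K_0$ solve
$$\Theta_1(x,y)+\langle w,y-x\rangle\ge0\quad\text{for all }y\in K_0.$$
As in Lemma 2.1, $\Xi$ is well defined and continuous. Apply Lemma 3.1 with $\Phi(z,w)=P\Xi(w)$, and put $x_0=\Xi(w)$. Then $w=\sum_i\lambda^j_iC_i(Px_0)$, so $x_0=x(\lambda^j)$ for every $j$.

Now consider a general problem with $m\ge r(n+1)-1=T+n-1$. For $\varepsilon>0$ there are continuous maps $C_i:\mathbb R^n\to\mathbb R^n$ with

$$
\Theta_i(x,y)\ge\langle C_i(x),y-x\rangle-\varepsilon,\qquad x,y\in K_0. \tag{3}
$$

Indeed, a subgradient of $\Theta_i(x',\cdot)$ at $x'$ satisfies (3) for all $x$ near $x'$. Combine these vectors by a partition of unity on $K_0$, and compose with the projection onto $K_0$.

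Apply Lemma 3.1 with $k=n$ and $\Phi(z,w)=\operatorname{proj}_{K_0}(z-w)$. Then $z\in K_0$ and $\langle w,y-z\rangle\ge0$ for all $y\in K_0$. By (3),
$$\sum_i\lambda_i^j\Theta_i(z,y)\ge-\varepsilon\qquad(y\in K_0,\ j\in[r]).$$
Let $\varepsilon\to0$ along a sequence on which $z$ and the $\lambda^j$ converge. The limiting weights have pairwise disjoint supports, and the limit of $z$ equals $x(\lambda^j)$ for all $j$. □

This restores the error bound of [5] for the merged problem.

**Corollary 3.1** *Assume (H) and $m\ge r(n+1)-1$. There are disjointly supported $\lambda^1,\dots,\lambda^r\in\Delta_m$ and a solution $x_0$ of (GMVE) such that, for $0<\alpha<\kappa$ and $x\in K$,*
$$(\kappa-\alpha)\|x-x_0\|^2\le\sup_{y\in K}\Big\{\min_{j\in[r]}\Big(-\sum_i\lambda^j_i\Theta_i(x,y)\Big)-\alpha\|x-y\|^2\Big\}.$$

*Proof* Let $x_0=x(\lambda^1)=\dots=x(\lambda^r)$. As in [5], take $y=x_0$ and use (2). □

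We turn to lower bounds. For $u\in\mathbb R^t$ and $\mu\in D_t$, put
$$E_u(\mu)=\max_{j\in[r]}\langle u,\mu^j\rangle .$$
These are max filters in the sense of [20]. The construction will need their *linear* span to be dense. For $r=2$, this amounts to the injectivity of the cosine transform.

**Lemma 3.2** *The linear span of the functions $E_u$ is uniformly dense in the space of continuous $\mathfrak S_r$-invariant functions on $D_t$.*

*Proof* Otherwise there is a nonzero invariant finite signed measure $\sigma$ on $D_t$ that annihilates every $E_u$. Divide $D_t$ into cells according to the exact supports. Among the cells on which $\sigma$ is not the zero measure, choose one, $Q$, with supports $I_1,\dots,I_r$ whose union $U$ is maximal under inclusion. We show that $\sigma|_Q=0$.

For $l\in U$, let $\phi_l$ be a Schwartz function with Fourier transform $f_l\in C_c^\infty(\mathbb R\setminus0)$. Put
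$$E(\mu)=\int_{\mathbb R^U}E_u(\mu)\prod_{l\in U}\phi_l(u_l)\,du,$$
where $u_l=0$ for $l\notin U$. By Fubini's theorem, $\int E\,d\sigma=0$. Since $\int\phi_l=0$, we have $E(\mu)=0$ unless the supports of $\mu$ cover $U$. By maximality, we need only consider tuples whose supports $J_1,\dots,J_r$ partition $U$.

For such a tuple, the image of the complex measure $\prod_{l\in J_j}\phi_l(u_l)\,du_l$ under $u\mapsto\langle u,\mu^j\rangle$ has Fourier transform $\prod_{l\in J_j}f_l(\theta\mu^j_l)$. This transform vanishes near $\theta=0$, so the distribution function $R_j$ of the image is a Schwartz function. The sets $J_j$ are disjoint, so the distribution function of the maximum is $\prod_jR_j$. Integration by parts and Fourier inversion give

$$
E(\mu)=-\int_{\mathbb R}\prod_jR_j(s)\,ds
=c_r\int_{\theta_1+\dots+\theta_r=0}\ \prod_{j=1}^r\frac{\prod_{l\in J_j}f_l(\theta_j\mu_l^j)}{\theta_j}\,d\theta, \tag{4}
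$$

where $c_r\ne0$, and $d\theta$ is Lebesgue measure in any $r-1$ of the variables.

We isolate $Q$ by giving its parts different scales. Fix $h_l\in C_c^\infty(0,\infty)$ for $l\in U$, all supported in $[c^{-1},c]$. For $0<\delta<1$, put
$$s_j=\delta^j\ \ (j\le r-2),\qquad s_{r-1}=1,\qquad s_r=-1,$$
and take $f_l(\xi)=h_l(\xi/s_j)$ for $l\in I_j$.

First, (4) is bounded uniformly in $\mu$ and $\delta$. Let $\bar s_j$ be the largest $|s_{j'}|$ for which $I_{j'}$ meets $J_j$. Where the integrand is nonzero,
$$|\theta_j|=\sum_{l\in J_j}|\theta_j\mu^j_l|\in[c^{-1}\bar s_j,\ tc\,\bar s_j].$$
At least one $\bar s_j$ equals $1$. Integrate in the other $r-1$ variables. Each of them ranges over a set of bounded measure for $d\theta_j/|\theta_j|$, which proves the bound.

Next, suppose that some $J_j$ meets two different sets $I_a$ and $I_b$. The ratio $s_a/s_b$ is negative or tends to $0$ or $\infty$. Hence, for fixed $\mu$, the integrand of (4) vanishes when $\delta$ is small. Both partitions have $r$ parts, so only $Q$ and its permutations contribute in the limit $\delta\to0$. They contribute equally, by invariance.

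On $Q$, substitute $\theta_j=s_j\rho_j$ for $j\le r-1$. Then $\theta_r\to-\rho_{r-1}$ as $\delta\to0$. With the convention $\rho_r=\rho_{r-1}$, dominated convergence gives

$$
\int_Q\int_{(0,\infty)^{r-1}}\ \prod_{j=1}^r\prod_{l\in I_j}h_l(\rho_j\mu^j_l)\,
\frac{d\rho_1\cdots d\rho_{r-1}}{\rho_1\cdots\rho_{r-2}\,\rho_{r-1}^2}\,d\sigma(\mu)=0. \tag{5}
$$

The map $(\mu,\rho)\mapsto(\rho_j\mu^j_l)_{j\in[r],\,l\in I_j}$ is a homeomorphism of $Q\times(0,\infty)^{r-1}$ onto a closed subset of $(0,\infty)^U$. By (5), the image of the product measure annihilates all products of test functions, so it is zero. The second factor is a nonzero positive measure. Thus $\sigma|_Q=0$, a contradiction. □

The next theorem realizes separating maps by diagonal affine problems. Adding $r-1$ vertices with each new dimension is a standard device [21], and repeated vertices on coordinate axes appear in White's configurations [22]. Here we use such vertices to compute maxima, and we use the denominators in (1) to form products.

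**Theorem 3.2** *Suppose that $D=D(\mathcal K)$ has a separating map in dimension $d$, and let $k\ge1$ satisfy $k>\dim D$. Then there is $n_0$ with the following property. For every $n\ge n_0$ and $\varepsilon\in(0,1]$, there is a (VVI) on $K=\mathbb R^n$ with*
$$m=t+(r-1)(n-d)$$
*operators $A_i(x)=W_i(x-p_i)$ such that:*

(i) *each $W_i$ is diagonal, with diagonal entries $w_{is}\in[1,1+\varepsilon]$;*

(ii) *$w_{is}=1$ unless $i\le t$ and $s>n-k$;*

(iii) *no $r$-grouping satisfies $I_j\cap[t]\in\mathcal K$ for all $j$.*

*Proof* **Step 1. Invariant functions without a common zero.** Approximate the separating map by a polynomial map, average it over $\mathfrak S_r$, and subtract the mean of its components. We obtain an equivariant polynomial map $\psi$ with $\sum_j\psi_j=0$ and $\psi\ne0$ on $D$.

For $v_a\in\mathbb R^d$ and $b_a\in\mathbb R^t$, $a\in[k]$, define the invariant functions

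$$
H_a(\mu)=\sum_{j=1}^r\langle v_a,\psi_j(\mu)\rangle\langle b_a,\mu^j\rangle. \tag{6}
$$

For $\mu\in D$, the matrix $\sum_j\psi_j(\mu)(\mu^j)^{\mathsf T}$ is nonzero, because the supports are disjoint. So each equation $H_a(\mu)=0$ is a nontrivial bilinear condition on $(v_a,b_a)$. The parameters for which $H_1,\dots,H_k$ have a common zero on $D$ therefore form a semialgebraic set of dimension at most
$$\dim D+k(d+t-1)<k(d+t).$$
We may thus choose $v_a\in(0,\infty)^d$ and $b_a\in(0,1)^t$ such that $H=(H_1,\dots,H_k)$ has no zero on $D$.

By Lemma 3.2, there are vectors $u_1,\dots,u_L$ and real coefficients $c_{ap}$ such that the functions $\widehat H_a=c_{a0}+\sum_{p=1}^Lc_{ap}E_{u_p}$ satisfy

$$
\|\widehat H-H\|<\tfrac12\|H\|\quad\text{on }D. \tag{7}
$$

Adding a constant to all entries of $u_p$ adds that constant to $E_{u_p}$, so we may assume $u_p\ge0$. We may also increase $L$ by adding zero vectors. Hence $n=L+d+k$ can be any integer above a bound $n_0$ that does not depend on $\varepsilon$.

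**Step 2. A linear-fractional map.** Let $m=t+(r-1)(L+k)=t+(r-1)(n-d)$. Name the coordinates of $\lambda\in\mathbb R^m_+$ as follows:

- the first $t$ coordinates form a vector $\mu$;
- for each $p\in[L]$ there is a block of $r-1$ coordinates, with sum $\nu_p$;
- for each $a\in[k]$ there is a block of $r-1$ coordinates, with sum $\omega_a$.

Define the following linear functions of $\lambda$:
$$\tau=\sum_l\mu_l,\qquad X_p=\langle u_p,\mu\rangle+\nu_p,\qquad Z=\sum_a\omega_av_a\in\mathbb R^d,$$
$$G_a=c_{a0}\tau+\sum_pc_{ap}X_p,\qquad M=\tau+\sum_pX_p+\sum_{e=1}^dZ_e.$$
All coefficients of $M$ are positive, and the first $t$ are at least $1$. On $\mathbb R^m_+\setminus0$, put

$$
f(\lambda)=\left(\frac XM,\ \frac ZM,\ Y\right)\in\mathbb R^n,\qquad
Y_a=\frac{G_a+\omega_a}{M+\varepsilon\langle b_a,\mu\rangle}. \tag{8}
$$

This map is invariant under positive scaling of $\lambda$.

**Step 3. There is no admissible coincidence.** Suppose that $f$ takes the same value at nonzero vectors $\lambda^1,\dots,\lambda^r$ with pairwise disjoint supports, and that $\operatorname{supp}\mu^j\in\mathcal K$ for all $j$. Scale each vector so that $M=1$. Then $X$, $Z$, $Y$, and hence also $\tau$ and $G$, have values independent of $j$.

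A block has only $r-1$ coordinates, so at least one $\lambda^j$ vanishes on it. Consequently

$$
X_p=\max_j\langle u_p,\mu^j\rangle,\qquad
Y_a=\frac{G_a}{M+\varepsilon\langle b_a,\mu^{j_a}\rangle}\quad\text{for some }j_a\in[r]. \tag{9}
$$

If $\tau=0$, then all $\mu^j$ vanish, and (9) gives $X=0$, $G=0$ and $Y=0$. It follows that all $\nu_p^j$ and $\omega_a^j$ vanish, which is impossible.

We may therefore rescale all the vectors by the same factor so that $\tau=1$. Now $\mu=(\mu^1,\dots,\mu^r)\in D$, the common value of $M$ is at least $1$, and $G_a=\widehat H_a(\mu)$ by (9). From (8),
$$\omega^j_a=(MY_a-G_a)+\varepsilon Y_a\langle b_a,\mu^j\rangle,$$
and the first term does not depend on $j$. Since $Z$ is common to all $j$ and $\sum_j\psi_j=0$, we obtain

$$
0=\sum_j\langle\psi_j(\mu),Z\rangle
=\sum_a\sum_j\langle v_a,\psi_j(\mu)\rangle\,\omega_a^j
=\varepsilon\sum_aY_aH_a(\mu). \tag{10}
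$$

On the other hand, (9) gives $MY_a=\zeta_a\widehat H_a(\mu)$ with $\frac12\le\zeta_a\le1$. By (7),
$$M\sum_aY_aH_a(\mu)\ge\tfrac12\|H(\mu)\|^2-\|\widehat H(\mu)-H(\mu)\|\,\|H(\mu)\|>0.$$
This contradicts (10).

**Step 4. The operators.** Write the $s$th coordinate of (8) as $\sum_i\lambda_i\xi_{is}\big/\sum_i\lambda_i\eta_{is}$, and let $M_i$ be the coefficient of $\lambda_i$ in $M$. Put
$$w_{is}=\eta_{is}/M_i,\qquad p_{is}=\xi_{is}/\eta_{is}.$$
The form of the denominators in (8) gives (i) and (ii). The solution of $\sum_i\lambda_iW_i(x-p_i)=0$ is
$$x(\lambda)=f(\lambda_1/M_1,\dots,\lambda_m/M_m).$$
This rescaling preserves supports. Step 3 and Lemma 2.1 now give (iii). □

We can now combine the upper and lower bounds.

**Theorem 3.3** *Assume (H).*

(a) *For every $r$ and $n$, $N_1(n,r)=T$. If $r$ is a prime power, then $N(n,r)=T$.*

(b) *If $r$ is not a prime power, then $N_r(n,r)>T$ for all sufficiently large $n$.*

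(c) *If $r$ is not a prime power and $k\ge1$, then for all $n\ge n_0(r,k)$,*
$$T+k-2r+2\ \le\ N_k(n,r)\ \le\ T+k-1 .$$

*The lower bounds in (b) and (c) are witnessed by unconstrained (VVI) with operators $W_i(x-p_i)$, where the $W_i$ are diagonal and arbitrarily close to the identity.*

*Proof* Part (a) follows from Theorem 3.1, Theorem A and Lemma 2.1.

By Theorem 3.2(ii), the criteria constructed there differ through $k$ variables. For (b), use Theorem B(i) and Theorem 3.2 with $d=1$, $t=2r-1$ and $k=r$. Here $\dim D_t=r-1$, and the resulting problem has
$$2r-1+(r-1)(n-1)=T$$
criteria and no $r$-grouping.

For (c), use Theorem B(ii) with $d=2$ and $t=k+r-1$. Then $\dim D_t=k-1$, and the problem has
$$k+r-1+(r-1)(n-2)=T+k-2r+1$$
criteria and no $r$-grouping. The upper bound is Theorem 3.1. □

The operators in these examples are gradients of separable quadratic functions, and the sets $S^I$ are the corresponding Pareto sets. This gives the following consequence.

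**Corollary 3.2** *Fix $r\ge2$ and one of the following classes: (GMVE), (GVVI) or (VVI) under (H), or the unconstrained minimization of separable strongly convex quadratic functions. Then $T(n,r)$ criteria guarantee an $r$-grouping in that class for every $n$ if and only if $r$ is a prime power. For every other $r$, the number of criteria needed exceeds $T(n,r)$ by an amount that tends to infinity with $n$.*

The same construction applies when only certain groups are allowed, for example groups with at most one criterion of each given type.

**Corollary 3.3** *Fix $r$, $d$ and a family $\mathcal K$ of subsets of $[t]$ closed under taking subsets. For $n\ge d$ put $m=t+(r-1)(n-d)$, and call $I\subseteq[m]$ admissible if $I\cap[t]\in\mathcal K$. The following are equivalent.*

(a) *For all $n\ge d$, every continuous map $\Delta_m\to\mathbb R^n$ takes the same value at $r$ points with pairwise disjoint admissible supports.*

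(b) *For all $n\ge d$, every (GMVE) with $m$ criteria satisfying (H) has an $r$-grouping by admissible sets.*

(c) *Statement (b) holds for unconstrained (VVI) with operators $W_i(x-p_i)$, where the $W_i$ are positive diagonal matrices.*

*Proof* Lemma 2.1 gives (a)⇒(b), and (b)⇒(c) is immediate. Suppose that a map $f:\Delta_m\to\mathbb R^n$ violates (a), and let $\mathcal K'$ be the family of admissible subsets of $[m]$. Then $(f(\mu^1),\dots,f(\mu^r))$ is a separating map on $D(\mathcal K')$. For large $n'$, Theorem 3.2 gives a diagonal problem in $\mathbb R^{n'}$ with
$$m+(r-1)(n'-n)=t+(r-1)(n'-d)$$
criteria and no admissible $r$-grouping. This violates (c). □

**Example 3.1** Let $r=6$, let $n$ be large, and let $\varepsilon>0$. Any $5n+6$ functions $\|x-p_i\|^2$ can be split into six groups with a common Pareto point. By the proof of Theorem 3.3(b), there are $5n+6$ functions
$$\sum_{s=1}^nw_{is}(x_s-p_{is})^2,\qquad 1\le w_{is}\le1+\varepsilon,$$
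for which this is impossible. At most eleven of them have any weight different from $1$, and these weights occur in the same six coordinates. The associated map (1) is a counterexample to the topological Tverberg conjecture.

**Remark 3.1** (i) The dimension $n_0$ comes from the approximation in Lemma 3.2 and is not explicit. We do not improve the dimensions of the continuous counterexamples in [16, 17]. The improvement lies in the class of maps.

(ii) Theorem 3.3(c) shows that, when $r$ is not a prime power and the dimension is large, each variable through which the criteria differ costs one extra criterion, up to an additive error depending only on $r$. For prime powers these variables cost nothing.

The two bounds in Theorem 3.3(c) differ by $2r-3$, and we have not closed this gap. Is $N_k(n,r)=T+k-1$ for all large $n$ whenever $r$ is not a prime power? The first undecided case is whether two variables already destroy Tverberg's bound.
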